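\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\E}[1]{\mathbf{E}\left[ #1 \right]}

\begin{document}

\title{A Short Error Analysis for Quadrature Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Quadrature gives a deterministic alternative to random Fourier features.
  Its basic guarantee, due to Dao, De Sa, and R\'e, says that a non-negative
  rule exact up to even degree $R$ approximates a kernel with $b$-subgaussian
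  spectrum to within $3(eb^2M^2/R)^{R/2}$ on any region of diameter $M$.
  We prove this theorem in one paragraph, directly from the definitions and with
  the constant $3$ lowered to $2$.
  The proof needs no moment lemma and no estimate of a factorial, because the
  Taylor remainder is bounded by twice a single term of the power series that
  the subgaussian condition controls.
  Using more terms of the same series gives a short proof of their sparse grid
  theorem and removes its factor $2^d$.
  We also recover all of their sample complexity bounds, including the one for
  sparse ANOVA kernels.
\end{abstract}

\section{Introduction}

A kernel machine can be trained with linear methods once its kernel is
approximated by an inner product of explicit features.
For a shift-invariant kernel, such features come from replacing a Fourier
integral with a finite sum.
Rahimi and Recht~\cite{rahimi} draw the frequencies at random, and need on the
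order of $\epsilon^{-2}$ of them for error $\epsilon$.
Dao, De Sa, and R\'e~\cite{dao} choose them by quadrature, and show that in fixed
dimension $O(\epsilon^{-1/\gamma})$ frequencies suffice for every $\gamma > 0$.

That rate rests on their main theorem~\cite[Theorem 2]{dao}, an error bound for
non-negative rules that are exact up to an even degree $R$.
Its proof has three stages.
A Taylor expansion bounds the error by an $R$-th moment divided by $R!$.
A quoted lemma on subgaussian moments bounds the numerator by a Gamma function.
Finally, a quoted two-sided Stirling formula with explicit error terms is used to
estimate the resulting ratio of factorials.

Our aim is to show that the last two stages can be dropped.
The moment and the factorial should be kept together: for a real random variable
$X$, the quotient $\E{X^R}/R!$ is the coefficient of $t^R$ in $\E{\cosh(tX)}$.
This series has non-negative terms, and the definition of a subgaussian
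distribution bounds its sum.
With $X$ the inner product of a random frequency and $x - y$, the whole estimate is
\[
  \text{error}
  \;\le\; \frac{2\,\E{X^R}}{R!}
  \;\le\; \frac{2\,\E{\cosh(tX)}}{t^R}
  \;\le\; \frac{2\,e^{t^2b^2M^2/2}}{t^R}
  \;=\; 2\left(\frac{eb^2M^2}{R}\right)^{R/2}
  \qquad \text{at } t = \frac{\sqrt R}{bM}.
\]
Our results are as follows.
\begin{itemize}
  \setlength{\itemsep}{0pt}
  \item In Section~\ref{sec:poly}, we obtain the main theorem of~\cite{dao} with
  a smaller constant and under a weaker hypothesis.
  Its complete proof is the single paragraph of Appendix~\ref{sec:mainproof}.
  \item In Sections~\ref{sec:dense} and~\ref{sec:sparse}, we apply the same idea
  to grids.
  For sparse grids it replaces a constrained optimization and a count of
  multi-indices with a product of $d$ series, and gives an error bound that is
  independent of the dimension.
  \item In Section~\ref{sec:anova}, we deduce the sample complexity bound for
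  sparse ANOVA kernels.
\end{itemize}

\section{Related Work}

The closest work is the original proof~\cite[Appendix C.1]{dao}.
We keep its opening idea, that exactness and positivity reduce the error to one
even moment.
Two of its steps need repair as written.
It uses a mean value form of the Taylor remainder for a complex-valued function,
where only the corresponding inequality holds.
It also applies a scalar moment bound (its Lemma~2) to the norm of the frequency
vector.
For a standard Gaussian vector and the second moment, that bound would say
$d \le 4$.
Both steps are easily mended, the second by working with a one-dimensional
projection, but the mended proof still has all three stages.

Later work on quadrature features has mostly pursued other rules or other notions
of error.
Li and Pr\'incipe~\cite{liprincipe} restate the theorem and refer to~\cite{dao}
for its proof.
Mutn\'y and Krause~\cite{mutny} analyze Gauss--Hermite features for the Gaussian
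kernel.
Spherical-radial and fully symmetric rules are studied
in~\cite{munkhoeva,belhadji,liu}, and Cloninger, Le Gia, and
Mhaskar~\cite{cloninger} bound the error in the spectrum of the Gram matrix.
We are not aware of a later proof of the theorem for general subgaussian spectra
and general non-negative rules.

The tools we use are classical.
Taylor expansion of a characteristic function is textbook
material~\cite[Chapter XV]{feller}, and Gollakota, Klivans, and
Kothari~\cite{gollakota} use it along lines to compare distributions with
matching moments.
Dominating a moment by an exponential moment is a standard step in proving
subgaussian moment inequalities~\cite{buldygin,yangli}.
Quoting one of those inequalities leaves a factorial to be estimated.
Our observation is that applying the underlying step directly to the Taylor
remainder gives the desired expression with nothing left to estimate.

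For sparse grids, we use Smolyak's construction~\cite{smolyak} and the telescoping
expansion of the error as in~\cite{dao}.
We bound the tail of that expansion by inserting geometric weights, a device
known as Chernoff's or Rankin's trick.
Weighted summability has been used before to obtain dimension-independent rates
for sparse quadrature, for example by Chen~\cite{chen}, for other integrands and
index sets.

\section{Kernels and Quadrature}

We follow the setting of~\cite{dao}, and number our theorems and corollaries to
match theirs.
A kernel is a continuous, real-valued, positive definite function $k(x-y)$ of
$x, y \in \R^d$ with $k(0) = 1$.
We write $j = \sqrt{-1}$.
The following classical result~\cite{rudin} serves only to define the spectrum.

\begin{theorem}[Bochner's theorem]
  For each such kernel there is a unique probability distribution $\Lambda$ on
  $\R^d$, its \emph{spectrum}, such that $k(u) = \E{\exp(j u^\top \omega)}$ for
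  $\omega \sim \Lambda$.
\end{theorem}

Because $k$ is real, $\Lambda$ is symmetric about the origin.
As in~\cite{dao}, we take $\Lambda$ to have a density, although
Theorem~\ref{thm:main} uses neither property.
A quadrature rule with points $\omega_1, \dots, \omega_D$ and weights
$a_1, \dots, a_D$ produces the estimate
\[
  \tilde k(u) = \sum_{i=1}^D a_i \exp(j u^\top \omega_i).
\]
If $x$ and $y$ lie in a region of diameter $M > 0$, then $u = x - y$ has
$\norm{u} \le M$, so we state all error bounds on this ball.

\begin{definition}
  The \emph{sample complexity} $D(\epsilon)$ of a family of rules is the least
  number of points in a member that satisfies
  $|k(u) - \tilde k(u)| \le \epsilon$ whenever $\norm{u} \le M$.
\end{definition}

\begin{definition}
  The spectrum is \emph{$b$-subgaussian}, where $b > 0$, if
  $\E{\exp(v^\top \omega)} \le \exp(b^2 \norm{v}^2/2)$ for every $v \in \R^d$.
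\end{definition}

Averaging this condition over $v = tu$ and $v = -tu$ gives, for
$X = u^\top \omega$ and $t > 0$,
\begin{equation}
  \sum_{n = 0, 2, 4, \dots} \frac{\E{X^n}}{n!}\, t^n
  = \E{\cosh(tX)}
  \le \exp\left(\tfrac12 t^2 b^2 \norm{u}^2\right).
  \label{eq:cosh}
\end{equation}
This is the only form in which we use it.

\subsection{Gaussian Quadrature}

The grid constructions are built from one-dimensional Gaussian
rules~\cite[Section 3.4]{szego}.
For a probability density on $\R$ with all moments finite, there is a unique
$L$-point rule that integrates every polynomial of degree below $2L$ exactly, and
its weights are positive.
By uniqueness, the rule is symmetric if the density is.

This rule \emph{underestimates the moment of order $2L$}.
Indeed, let $p$ be the monic polynomial of degree $L$ that vanishes at its points.
The rule is exact on $w^{2L} - p(w)^2$, and it assigns the value $0$ to the
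non-negative function $p(w)^2$.

\subsection{Polynomially-Exact Rules}
\label{sec:poly}

A rule is \emph{exact up to degree $R$} if
$\sum_i a_i p(\omega_i) = \E{p(\omega)}$ for each polynomial $p$ of total degree
at most $R$.
In particular, such a rule satisfies, for every $u \in \R^d$,
\begin{equation}
  \sum_{i=1}^D a_i (u^\top \omega_i)^n = \E{(u^\top \omega)^n}
  \quad (0 \le n < R),
  \qquad
  \sum_{i=1}^D a_i (u^\top \omega_i)^R \le \E{(u^\top \omega)^R}.
  \label{eq:moments}
\end{equation}
We can now state the main theorem, which appears in~\cite{dao} with the constant
$3$.

\begin{theorem}
  \label{thm:main}
  Suppose that $k$ has a $b$-subgaussian spectrum and that $R \ge 2$ is even.
  If a rule with non-negative weights is exact up to degree $R$, or merely
  satisfies~\eqref{eq:moments}, then for all $\norm{u} \le M$,
  \[
    \abs{k(u) - \tilde k(u)} \le 2 \left( \frac{e b^2 M^2}{R} \right)^{R/2}.
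  \]
\end{theorem}

We defer the proofs to Appendix~\ref{sec:proofs}.
Choosing $R$ in terms of the target error turns the theorem into a bound on the
number of samples.

\begin{corollary}
  \label{cor:poly}
  Let $k$ have a $b$-subgaussian spectrum.
  Suppose that for each even $R \ge 2$ we have a rule as in
  Theorem~\ref{thm:main} with at most $\beta \binom{d+R}{d}$ points.
  For every $\gamma > 0$, these rules, together with the one-point rule at the
  origin, have sample complexity
  \[
    D(\epsilon) \le \beta 2^d \max\left( \exp\left(e^{2\gamma+1} b^2 M^2\right),
      \left(\frac{3}{\epsilon}\right)^{1/\gamma} \right).
  \]
\end{corollary}

The one-point rule is used only when the maximum is below $\sqrt e$.
It does not appear in~\cite{dao}, where $R$ is not rounded to an even integer, but
some such convention is necessary.
For example, with $d = \beta = 1$ the $(R+1)$-point Gaussian rules all have at
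least three points, while the bound can be arbitrarily close to $2$.

\subsection{Dense Grid Quadrature}
\label{sec:dense}

For both kinds of grid we assume, as in~\cite{dao}, that
$k(u) = \prod_{i=1}^d k_i(u_i)$ for one-dimensional kernels $k_i$.
The dense grid is the product of their $L$-point Gaussian rules
(Appendix~\ref{sec:denseconstruction}).
It satisfies~\eqref{eq:moments} with $R = 2L$, so Theorem~\ref{thm:main} applies.

\begin{corollary}
  \label{cor:dense}
  For a product kernel with $b$-subgaussian spectrum and every $\gamma > 0$, dense
  grids have sample complexity
  \[
    D(\epsilon) \le \max\left( \exp\left( \tfrac12 d\, e^{\gamma d + 1} b^2 M^2 \right),
      \left(\frac{3}{\epsilon}\right)^{1/\gamma} \right).
  \]
\end{corollary}

\subsection{Sparse Grid Quadrature}
\label{sec:sparse}

The sparse grid of level $A$ is a signed combination of small dense grids
(Appendix~\ref{sec:sparseconstruction}).
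Its weights can be negative, so Theorem~\ref{thm:main} does not cover it.
However, each successive refinement in one coordinate is bounded by a different
term of~\eqref{eq:cosh}, and this leads to a bound of the same form with
$R = 2A+2$.

\begin{theorem}
  \label{thm:sparse}
  Suppose that $k$ is a product kernel with $b$-subgaussian spectrum, and that
  $\tilde k$ is its sparse grid estimate of level $A$, where $2A + 2 \ge b^2M^2$.
  Then for all $\norm{u} \le M$,
  \[
    \abs{k(u) - \tilde k(u)} \le \left( \frac{e b^2 M^2}{2A+2} \right)^{A+1}.
  \]
\end{theorem}

The bound in~\cite{dao} is $2^d (12 e b^2 M^2/A)^A$, for $A \ge 24 e b^2 M^2$.
It follows from ours, since in that range $eb^2M^2/(2A+2)$ is smaller than both
$1$ and $12eb^2M^2/A$.
The sample complexity improves accordingly.

\begin{corollary}
  \label{cor:sparse}
  For a product kernel with $b$-subgaussian spectrum and every $\gamma > 0$,
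  sparse grids have sample complexity
  \[
    D(\epsilon) \le 2^d \max\left( \exp\left(e^{2\gamma+1} b^2 M^2\right),
      \epsilon^{-1/\gamma} \right).
  \]
\end{corollary}

Compared with~\cite{dao}, this removes a factor $24$ inside the exponential and a
factor $2^{d/\gamma}$ from the second term.

\section{Sparse ANOVA Kernels}
\label{sec:anova}

Given a collection $\mathcal S$ of non-empty subsets of $\{1, \dots, d\}$ and a
one-dimensional kernel $k_1$, the associated sparse ANOVA kernel is
\[
  k(u) = \sum_{S \in \mathcal S} k_S(u_S),
  \qquad
  k_S(u_S) = \prod_{i \in S} k_1(u_i),
\]
where $u_S$ is the restriction of $u$ to $S$.
Suppose that there are $m$ sets, that each has at most $r$ elements, and that each
index belongs to at most $\Delta$ of them.

\begin{theorem}
  \label{thm:anova}
  Suppose that each $k_S$ has a $b$-subgaussian spectrum and a family of rules as
  in Corollary~\ref{cor:poly}.
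  For every $\gamma > 0$, estimating the sub-kernels separately and adding the
  estimates has sample complexity
  \[
    D(\epsilon) \le \beta m 2^r \max\left( \exp\left(e^{2\gamma+1} b^2 M^2\right),
      \left(\frac{3\Delta}{\epsilon}\right)^{1/\gamma} \right).
  \]
\end{theorem}

\section{Conclusion}

We derived the error bounds for quadrature features from the single
series~\eqref{eq:cosh}.
One term of it controls any non-negative polynomially-exact rule.
The terms whose degrees are powers of two control the sparse grid, and multiplying
over the coordinates costs nothing in the dimension.
Neither argument requires the size of an individual moment or factorial.

\begin{thebibliography}{99}

\bibitem{belhadji}
A.~Belhadji, Q.~J. Zhu, and Y.~Marzouk.
On the design of scalable, high-precision spherical-radial Fourier features.
arXiv:2408.13231, 2024.

\bibitem{buldygin}
V.~V. Buldygin and Yu.~V. Kozachenko.
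\emph{Metric Characterization of Random Variables and Random Processes}.
American Mathematical Society, 2000.

\bibitem{chen}
P.~Chen.
Sparse quadrature for high-dimensional integration with Gaussian measure.
arXiv:1604.08466, 2016.

\bibitem{cloninger}
A.~Cloninger, Q.~T. Le Gia, and H.~N. Mhaskar.
Spectral bounds for kernel quadrature.
arXiv:2609.00553, 2026.

\bibitem{dao}
T.~Dao, C.~De Sa, and C.~R\'e.
Gaussian quadrature for kernel features.
In \emph{Advances in Neural Information Processing Systems}, 2017.
arXiv:1709.02605.

\bibitem{feller}
W.~Feller.
\emph{An Introduction to Probability Theory and Its Applications}, volume II.
Wiley, second edition, 1971.

\bibitem{gollakota}
A.~Gollakota, A.~R. Klivans, and P.~K. Kothari.
A moment-matching approach to testable learning and a new characterization of
Rademacher complexity.
arXiv:2211.13312, 2022.

\bibitem{liprincipe}
K.~Li and J.~C. Pr\'incipe.
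No-trick (treat) kernel adaptive filtering using deterministic features.
arXiv:1912.04530, 2019.

\bibitem{yangli}
Y.~Li.
A simple note on the basic properties of subgaussian random variables.
arXiv:2407.07348, 2024.

\bibitem{liu}
F.~Liu, X.~Huang, Y.~Chen, and J.~A.~K. Suykens.
Towards a unified quadrature framework for large-scale kernel machines.
arXiv:2011.01668, 2020.

\bibitem{munkhoeva}
M.~Munkhoeva, Y.~Kapushev, E.~Burnaev, and I.~Oseledets.
Quadrature-based features for kernel approximation.
arXiv:1802.03832, 2018.

\bibitem{mutny}
M.~Mutn\'y and A.~Krause.
Efficient high dimensional Bayesian optimization with additivity and quadrature
Fourier features.
In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem{rahimi}
A.~Rahimi and B.~Recht.
Random features for large-scale kernel machines.
In \emph{Advances in Neural Information Processing Systems}, 2007.

\bibitem{rudin}
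W.~Rudin.
\emph{Fourier Analysis on Groups}.
Wiley, 1990.

\bibitem{smolyak}
S.~A. Smolyak.
Quadrature and interpolation formulas for tensor products of certain classes of
functions.
\emph{Doklady Akademii Nauk SSSR}, 148:1042--1045, 1963.

\bibitem{szego}
G.~Szeg\H{o}.
\emph{Orthogonal Polynomials}.
American Mathematical Society, fourth edition, 1975.

\end{thebibliography}

\appendix

\section{Dense grid construction}
\label{sec:denseconstruction}

For a product kernel, the coordinates $w_1, \dots, w_d$ of $\omega \sim \Lambda$
are independent, and the law of $w_i$ is the spectrum of $k_i$.
The dense grid replaces each of these laws by its $L$-point Gaussian rule and
keeps the coordinates independent.
It has $L^d$ points and positive weights, and it is exact on each monomial whose
exponents are all below $2L$.
The only other monomials in $(u^\top \omega)^n$ for $n \le 2L$ are the pure powers
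$w_i^{2L}$.
These are underestimated and have coefficients $u_i^{2L} \ge 0$.
Hence~\eqref{eq:moments} holds with $R = 2L$.

\section{Sparse grid construction}
\label{sec:sparseconstruction}

Fix $u$, and let $G_i^L$ be the estimate of $k_i(u_i)$ given by the $L$-point
Gaussian rule.
The one-point rule sits at the origin, so $G_i^1 = 1$.
Put
\[
  \delta_{i,0} = G_i^1 = 1,
  \qquad
  \delta_{i,l} = G_i^{2^l} - G_i^{2^{l-1}} \quad (l \ge 1).
\]
For $\mathbf l \in \N^d = \{0, 1, \dots\}^d$, write
$|\mathbf l| = l_1 + \dots + l_d$.
The sparse grid estimate of level $A \in \N$ is
\[
  \tilde k(u) = \sum_{|\mathbf l| \le A} \; \prod_{i=1}^d \delta_{i,l_i}.
\]
Since $\delta_{i,l}$ involves at most $3^l$ points, the number of samples is
\begin{equation}
  D \le 3^A \binom{d+A}{A} \le 2^d 6^A \le 2^d e^{2A}.
  \label{eq:count}
\end{equation}
Both the construction and this count are those of~\cite{dao}.

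\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:mainproof}

\begin{proof}
  Let $X = u^\top \omega$, and let $Y$ take the value $u^\top \omega_i$ with
  probability $a_i$; the weights sum to $1$ by the case $n = 0$
  of~\eqref{eq:moments}.
  For real $s$, put
  \[
    g(s) = k(su) - \tilde k(su) = \E{e^{jsX}} - \E{e^{jsY}}.
  \]
  The moments of $X$ are finite by~\eqref{eq:cosh}, so
  $g^{(n)}(s) = \E{(jX)^n e^{jsX}} - \E{(jY)^n e^{jsY}}$.
  By~\eqref{eq:moments}, $g^{(n)}(0) = 0$ for $n < R$, and, as $R$ is even,
  $|g^{(R)}(s)| \le \E{X^R} + \E{Y^R} \le 2\,\E{X^R}$ for all $s$.
  Integrating $R$ times from $0$, and then keeping only the term $n = R$
  of~\eqref{eq:cosh}, we get for every $t > 0$
  \[
    \abs{k(u) - \tilde k(u)} = \abs{g(1)}
    \le \frac{2\,\E{X^R}}{R!}
    \le 2\, t^{-R} e^{t^2 b^2 M^2/2}.
  \]
  At $t = \sqrt R/(bM)$ the right side equals $2(eb^2M^2/R)^{R/2}$.
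\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:poly} and~\ref{cor:dense}}

The choices of degree below are those of~\cite{dao}, with the rounding made
explicit.

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
  Let $T = \max\left(e^{2\gamma+1} b^2 M^2, \gamma^{-1} \log(3/\epsilon)\right)$,
  so that the claimed bound is $\beta 2^d e^T$.
  Let $R \ge 2$ be the least even integer with $R \ge T$.
  By Theorem~\ref{thm:main}, any non-negative rule satisfying~\eqref{eq:moments}
  has error at most
  \[
    2 \left( \frac{eb^2M^2}{R} \right)^{R/2} \le 2 e^{-\gamma R} \le \epsilon.
  \]

  It remains to count points.
  The inequality $\binom{n}{l} \le \frac38 2^n$ holds for $n = 3$ and all $l$, and
  hence for all $n \ge 3$ by Pascal's rule.
  So the given rule of degree $R$ has at most
  $\beta 2^d \cdot \frac32 2^{R-2}$ points.
  If $T \ge 2$, then $\frac32 2^{R-2} \le \frac32 2^T \le e^T$, because
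  $(e/2)^2 > \frac32$.
  If $\frac12 \le T < 2$, then $R = 2$ and $\frac32 \le e^T$.
  If $T < \frac12$, then again $R = 2$, and we use the one-point rule at the
  origin, which satisfies~\eqref{eq:moments} because $\Lambda$ has mean zero.
  One point is within the bound: an exact rule of degree $2$ needs at least two
  points, so $\frac32 \beta 2^d \ge 2$.
  (If the family is only assumed to satisfy~\eqref{eq:moments} rather than to be
  exact, we take $\beta \ge 2^{-d}$ as part of the convention that admits the
  one-point rule.)
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dense}]
  Let $T = \max\left(e^{\gamma d + 1} b^2 M^2, \frac{2}{\gamma d} \log(3/\epsilon)\right)$
  and $L = \lceil T/2 \rceil$.
  Theorem~\ref{thm:main} with $R = 2L \ge T$ bounds the error by
  $2 e^{-\gamma d T/2} \le \epsilon$.
  The grid has $L^d \le (1 + T/2)^d \le e^{dT/2}$ points, which is the claimed
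  bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sparse}}

We use the familiar fact that the Taylor polynomials of the cosine lie alternately
above and below it.

\begin{lemma}
  \label{lem:cos}
  For even $n \ge 2$, write $\cos z = p_n(z) + (-1)^{n/2} \rho_n(z)$, where $p_n$
  is the Taylor polynomial of degree $n-2$ at the origin.
  Then $0 \le \rho_n(z) \le z^n/n!$ for all real $z$.
\end{lemma}

\begin{proof}
  We have $\rho_2(z) = 2\sin^2(z/2) \in [0, z^2/2]$.
  Since $\rho_{n+2}'' = \rho_n$ and $\rho_{n+2}(0) = \rho_{n+2}'(0) = 0$,
  integrating twice gives the induction step.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
  Let $X_i = u_i w_i$, and let $Y_i^L$ be $u_i$ times a point drawn from the
  $L$-point Gaussian rule for $w_i$.
  By symmetry, $k_i(u_i) = \E{\cos X_i}$ and $G_i^L = \E{\cos Y_i^L}$.
  If $n \ge 2$ is even and $2L \ge n$, then $Y_i^L$ has the same moments as $X_i$
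  below order $n$, and its $n$-th moment is no larger.
  By Lemma~\ref{lem:cos}, the number $k_i(u_i)$ and all the numbers $G_i^L$ with
  $2L \ge n$ therefore lie in one interval, which has an endpoint at
  $\E{p_n(X_i)}$ and has length $\E{X_i^n}/n!$.
  These lengths tend to zero by~\eqref{eq:cosh}, so $G_i^L \to k_i(u_i)$.
  Thus
  \[
    k_i(u_i) = \sum_{l \ge 0} \delta_{i,l},
    \qquad
    \abs{\delta_{i,l}} \le \frac{\mathbf{E}\big[X_i^{2^l}\big]}{(2^l)!} \quad (l \ge 1),
  \]
  where the inequality is the case $n = 2^l$.

  Let $t \ge 1$.
  Since $2l \le 2^l$, comparison with~\eqref{eq:cosh} gives
  \[
    \sum_{l \ge 0} t^{2l} \abs{\delta_{i,l}}
    \le 1 + \sum_{l \ge 1} \frac{\mathbf{E}\big[X_i^{2^l}\big]}{(2^l)!}\, t^{2^l}
    \le \E{\cosh(tX_i)}
    \le e^{t^2 b^2 u_i^2/2}.
  \]
  In particular, the $d$ series for the $k_i(u_i)$ converge absolutely and may be
  multiplied out.
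  The estimate $\tilde k(u)$ omits exactly the terms with $|\mathbf l| \ge A+1$.
  With $R = 2A+2$, it follows that
  \[
    \abs{k(u) - \tilde k(u)}
    \le \sum_{|\mathbf l| \ge A+1} \prod_{i=1}^d \abs{\delta_{i,l_i}}
    \le t^{-R} \prod_{i=1}^d \sum_{l \ge 0} t^{2l} \abs{\delta_{i,l}}
    \le t^{-R} e^{t^2 b^2 M^2/2}.
  \]
  Take $t = \sqrt R/(bM)$, which is at least $1$ by hypothesis.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
  Let $T = \max\left(e^{2\gamma+1} b^2 M^2, \gamma^{-1} \log(1/\epsilon)\right)$,
  and let $2A+2$ be the least even integer that is at least $T$.
  Theorem~\ref{thm:sparse} bounds the error by $e^{-\gamma(2A+2)} \le \epsilon$.
  Since $2A < T$, the count~\eqref{eq:count} gives $D \le 2^d e^T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:anova}}

\begin{proof}
  We sum over the sub-kernels as in~\cite{dao}.
  Choose $T$, $R$, and a rule for each $k_S$ as in the proof of
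  Corollary~\ref{cor:poly}, with $\epsilon/\Delta$ in place of $\epsilon$.
  The values of $T$ and $R$ do not depend on $S$, and the rules have at most
  $\beta m 2^r e^T$ points in total.
  For $\norm{u} \le M$,
  \[
    \sum_{S \in \mathcal S} \norm{u_S}^R
    \le M^{R-2} \sum_{S \in \mathcal S} \norm{u_S}^2
    \le \Delta M^R.
  \]
  A sub-kernel with $u_S = 0$ contributes no error.
  Applying Theorem~\ref{thm:main} to each of the others, with $\norm{u_S}$ in
  place of $M$, gives
  \[
    \abs{k(u) - \tilde k(u)}
    \le 2 \left( \frac{eb^2}{R} \right)^{R/2} \sum_{S \in \mathcal S} \norm{u_S}^R
    \le 2 \Delta \left( \frac{eb^2M^2}{R} \right)^{R/2}
    \le \epsilon. \qedhere
  \]
\end{proof}

\end{document}
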